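# Removing Hard Capacities from Covering Problems with Comparable Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the capacitated supply-demand (CSD) problem of Fujito and Yabuta, suppliers produce in batches and ship to consumers over capacitated arcs. We allow a bound on the number of batches of each supplier. The problem then contains set cover with *hard* capacities and splittable demands. Hard capacities make weighted vertex cover as hard as set cover, yet unweighted vertex cover stays 2-approximable. We show that, up to a constant factor, the second phenomenon holds on every incidence structure.

Our main result is a randomized $O(1+\beta+W)$-approximation that violates no constraint. Here $\beta$ is the LP rounding factor of a covering problem *without* supplier capacities, in which each consumer accepts only the suppliers below some price per unit. The parameter $W$ bounds the cost ratio of two suppliers that share a consumer, so $W\le 1$ for unit costs. Arc capacities and partial coverage are allowed.

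For unit costs, this gives an $O(1)$-approximation for covering $n$ points by disks with equal hard capacities, and an $O(\log\log n)$-approximation for arbitrary capacities. No disk is enlarged. Also for unit costs, it gives ratio $O(d\log(2\,\mathrm{OPT}))$ for hard-capacitated set cover in dual VC-dimension $d$, and ratio $O(a)$ for the full problem on networks of arboricity $a$.

## 1 Introduction

### 1.1 Supply-Demand with Hard Capacities

Let $A$ be a set of suppliers and $B$ a set of consumers. One batch of supplier $i$ costs $w_i$ and yields $\kappa_i$ units of a product. Consumer $j$ asks for $b_j$ units, and at most $c_{ij}$ units can move from $i$ to $j$. In total $b_{\rm total}$ units must be delivered. This is the CSD problem of Fujito and Yabuta [16], in which a supplier may run any number of batches.

We add limits $u_i\in\{1,2,\dots,\infty\}$ and call the result the *hard-capacitated supply-demand (HCSD)* problem:

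$$
\begin{array}{lll}
\min & \sum_{i} w_ix_i\\
\text{subject to:} & \sum_{j} f_{ij}\le\kappa_ix_i & i\in A\\
& \sum_{i} f_{ij}\le b_j & j\in B\\
& \sum_{i,j} f_{ij}\ge b_{\rm total}\\
& 0\le f_{ij}\le c_{ij} & i\in A,\ j\in B\\
& x_i\in\mathbb Z_+,\ x_i\le u_i & i\in A.
\end{array}
$$

The data are integers in binary, and all but the $c_{ij}$ are positive. We assume that the instance is feasible and write OPT for its optimum. A demand may be split among suppliers. Flows can be taken integral, so unit demands are never split.

The pairs with $c_{ij}>0$ are the *arcs*. An arc with $c_{ij}\ge b_j$ restricts nothing. We call it *free* and put $c_{ij}=\infty$. With free arcs, $u_i=1$ and $b_{\rm total}=\sum_jb_j$, HCSD is set cover with hard capacities.

Call supplier $k$ *bounded* if $u_k<\infty$. Define

$$W=\max\{w_i/w_k : k\text{ is bounded, and } i,k\text{ have arcs to a common consumer}\},$$

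with $W=0$ if there is no such pair. Unit costs give $W\le1$, and every CSD instance has $W=0$.

### 1.2 Threshold Cover

The *price* $p_i$ of supplier $i$ is the least integer power of 2 that is at least $w_i/\kappa_i$. Let $\ell$ be the number of distinct prices, and let
$$N_j(t)=\{i\in A: c_{ij}>0,\ p_i\le t\}.$$

**Definition 1.** A *threshold cover problem* of an HCSD instance consists of $A'\subseteq A$, $B'\subseteq B$, and numbers $d_j,t_j>0$ for $j\in B'$. A *solution* is a set $S\subseteq A'$ with
$$\sum_{i\in S\cap N_j(t_j)}c_{ij}\ge d_j\qquad(j\in B').$$
A *witness* is a vector $y\in[0,1]^{A'}$ with
$$\sum_{i\in A'\cap N_j(t_j)}\min\{c_{ij},d_j\}\,y_i\ge 2d_j\qquad(j\in B').$$
The instance is *$\beta$-roundable* if a polynomial-time procedure, possibly randomized, turns any witness $y$ of any such problem into a solution of expected cost at most $\beta\sum_iw_iy_i$.

Threshold cover has no supplier capacities, so consumers do not compete with each other. With free arcs it is ordinary set cover, and a witness is twice a fractional cover. If there is also only one price, it is set cover on a submatrix of the original incidence matrix.

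### 1.3 Related Problems and Previous Work

*Soft capacities.* Let $\nu$ be the largest number of arcs at a consumer. Fujito and Yabuta [16] give ratio $\nu$ for CSD and stress that it involves the incidence structure alone. Berman, Karpinski and Lingas [6] reduce unweighted set cover with equal soft capacities to plain set cover. Both results allow a supplier to be bought repeatedly.

*Hard capacities.* HCSD is a submodular cover problem, so Wolsey's greedy algorithm [28] gives a logarithmic ratio. Chuzhoy and Naor [12] showed that weighted vertex cover with hard capacities is as hard as set cover. They also gave ratio 3 for unit costs on simple graphs. After improvements in [17, 26, 11], Kao [21] and Wong [29] reached ratio $\nu$ for unit costs and free arcs. Dabas, Khuller and Rivkin [14] treat partial coverage of several groups. All these unit-cost bounds grow with $\nu$. On planar graphs there are approximation schemes for domination with bounded capacities and demands [5], and for vertex cover [23].

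*Geometric covering.* Without capacities, covering by disks has a constant-factor LP rounding [27, 10], and so does multicovering [3]. With hard capacities, Bandyapadhyay, Bhowmick, Inamdar and Varadarajan [1] obtain constant ratios by allowing the balls to be enlarged. Without enlargement, we know of no earlier ratio below $O(\log n)$ for disks in the plane, even for unit costs and equal capacities.

*Earlier reductions.* Chakrabarty, Grant and Könemann [9] and Bansal and Batra [2] reduce "capacitated" covering programs to priority cover and multicover. There a set gives its capacity to each element separately. This corresponds to our $c_{ij}$, and not to the shared capacity $\kappa_i$. Our price thresholds are priorities in the sense of [9].

### 1.4 Summary of Results

Theorem 7 gives a randomized polynomial-time algorithm for $\beta$-roundable HCSD instances. Its output is always feasible, and its expected cost is at most
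$$(256\beta+768W+275)\,\mathrm{OPT}.$$
We have not optimized the constants. Table 1 lists the consequences. Every row allows arbitrary $u_i$ and $b_{\rm total}$.

**Table 1.** Approximation ratios for HCSD

| Incidence structure | Arcs | Further assumptions | Ratio |
|---|---|---|---|
| Disks, pseudodisks, halfspaces in $\mathbb R^3$ | free | none | $O(1+W+\log\ell)$ |
| The same | free | unit costs, equal $\kappa_i$ | $O(1)$ |
| The same | free | unit costs, $n$ unit demands | $O(\log\log n)$ |
| Disks, pseudodisks | equal at each consumer | unit costs, equal $\kappa_i$ | $O(1)$ |
| Dual VC-dimension $d$ | free | unit costs | $O(d\log(2\,\mathrm{OPT}))$ |
| Arboricity $a$ | arbitrary | none | $O(a+W)$ |
| At most $\Delta$ arcs per supplier | arbitrary | none | $O(\log(2\Delta)+W)$ |

Neither parameter can be removed. Some dependence on $W$ is necessary unless P = NP, by the hardness result of [12]. We do not know whether linear dependence is necessary. The thresholds are necessary too: for unit costs, free arcs and $u_i=1$, they determine the worst-case integrality gap on each network up to a constant factor (Theorem 12).

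Like Chuzhoy and Naor [12], we buy the suppliers with large LP value, sample the others, and charge repairs to the former. To free this scheme from $\nu$, we split each demand into two parts.

- The first part is covered robustly by suppliers with small LP value. A filling step removes their capacities and leaves a threshold cover problem.
- The second part is placed on the suppliers with large LP value, which become slightly overloaded. Sampling relieves them, and each needs at most three extra suppliers in expectation, whatever the network.

## 2 Approximating Hard-Capacitated Supply-Demand

### 2.1 Preliminaries and LP Formulation

For a vector $v$ and an index set $K$, write $v(K)=\sum_{k\in K}v_k$.

We guess the largest cost $w_{\max}$ of a supplier used in some optimal solution, and delete all costlier suppliers. The algorithm tries every guess and keeps its best output. We analyze the correct guess, for which $w_{\max}\le\mathrm{OPT}$.

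If $b_{\rm total}<b(B)$, add a *dummy* supplier $0$ with free arcs to all consumers. It has cost 0, capacity $b(B)-b_{\rm total}$, and $x_0=u_0=1$. Its shipments represent unserved demand, so from now on every demand must be met in full. The dummy counts as bounded, but it is ignored in the definitions of $W$ and $\beta$.

The natural relaxation is

$$
\text{(LP)}\qquad
\begin{array}{ll}
\min & \sum_iw_ix_i\\
\text{subject to:} & \sum_if_{ij}=b_j,\qquad \sum_jf_{ij}\le\kappa_ix_i,\qquad 0\le x_i\le u_i,\\
& 0\le f_{ij}\le c_{ij},\qquad f_{ij}\le\min\{c_{ij},b_j\}\,x_i .
\end{array}
$$

We strengthen it with flow cover inequalities [25]. Take a consumer $j$ and a partition $(T,K,L)$ of the suppliers such that $r=b_j-\sum_{k\in T}c_{kj}$ is positive. The inequality is

$$\sum_{k\in K}f_{kj}+\sum_{i\in L}\min\{f_{ij},\,rx_i\}\ \ge\ r. \tag{1}$$

Every integer solution satisfies (1). Indeed, if $f_{ij}>rx_i$ for some $i\in L$, then $x_i\ge1$ and that term alone is at least $r$. Otherwise the left side equals $b_j-\sum_{k\in T}f_{kj}\ge r$.

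**Definition 2.** For a feasible point $(x,f)$ of (LP), the *heavy* suppliers are $H=\{k:x_k\ge1/256\}$. The others are *light* and form the set $L$. Put
$$T_j(\theta)=\{k\in H:f_{kj}>\theta c_{kj}\}.$$
The point is *admissible* if (1) holds for the partition $(T_j(\theta),\,H-T_j(\theta),\,L)$, for all $j$ and all $\theta\in[15/16,1]$ for which $r>0$.

**Lemma 3.** An admissible point of cost at most OPT can be found in polynomial time.

*Proof.* We use relaxed separation, as in [8]. Inequality (1) is equivalent to the family of linear inequalities obtained by choosing one term from each minimum. These have polynomial encoding length.

For a given point, there are at most $|H|+1$ distinct sets $T_j(\theta)$ for each $j$. So we can either certify that the point is admissible or return a violated valid inequality.

Run the ellipsoid method [18] with this test and an integer budget on the cost. Stop as soon as a point passes. If no point passes, the system with all inequalities (1) is infeasible, so the budget is below OPT. Binary search on the budget completes the proof. □

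Fix such a point and discard the suppliers with $x_i=0$, which carry no flow. Let
$$C_H=\sum_{k\in H}w_kx_k,\qquad C_L=\sum_{i\in L}w_ix_i,\qquad g_j(r)=\sum_{i\in L}\min\{f_{ij},rx_i\}.$$
Each $g_j$ is concave and nondecreasing, with $g_j(0)=0$. In particular it is subadditive.

### 2.2 Splitting the Demands

In the next lemma, $\rho_j$ is the amount that light suppliers will guarantee to consumer $j$. The number $z_{kj}$ is a provisional shipment from the heavy supplier $k$. The number $q_{ikj}$ is the part of that shipment which the light supplier $i$ could take over.

**Lemma 4.** For each consumer $j$ one can compute, in polynomial time, numbers $\rho_j\in[0,b_j]$, $z_{kj}$ and $q_{ikj}\ge0$ (for $k\in H$, $i\in L$) with the following properties, where $e_{kj}=z_{kj}-f_{kj}$:

1. $g_j(\rho_j)\ge\rho_j/16$.
2. $f_{kj}\le z_{kj}\le\min\{c_{kj},\frac{16}{15}f_{kj}\}$ and $\rho_j+\sum_kz_{kj}\ge b_j$.
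3. $q_{ikj}\le z_{kj}$, $\ \sum_kq_{ikj}\le f_{ij}/x_i$, and $\sum_ix_iq_{ikj}=e_{kj}$.

Note that property 2 implies $0\le e_{kj}\le z_{kj}/16$.

*Proof.* We omit the index $j$. Let $\rho$ be the largest $r\in[0,b]$ with $g(r)\ge r/16$. This gives property 1. If $\rho+f(H)\ge b$, take $z=f$ on $H$ and $q=0$.

Otherwise $\rho<b$. Then $g(r)<r/16$ for $\rho<r\le b$, and $g(\rho)=\rho/16$ by continuity.

*Choice of $z$.* For $\tau\ge1$ put $z_k(\tau)=\min\{c_k,\tau f_k\}$. We claim that $\sum_kz_k(16/15)\ge b-\rho$. Suppose not, and let $T=T(15/16)$ and $r=b-c(T)$. Then
$$r>\rho+\tfrac{16}{15}f(H-T).$$
So $\rho<r\le b$, and (1) gives $f(H-T)\ge r-g(r)>\frac{15}{16}r$. This contradicts the last display.

By continuity, some $\tau\in(1,16/15]$ has $\sum_kz_k(\tau)=b-\rho$. Put $z=z(\tau)$. Property 2 holds.

*Choice of $q$.* Consider the transportation problem with supply $f_i$ at $i\in L$, demand $e_k$ at $k\in H$, and capacity $x_iz_k$ on the pair $(i,k)$. Given a solution, we divide the amount on $(i,k)$ by $x_i$ and obtain property 3. By the max-flow min-cut theorem, a solution exists if
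$$e(K)\le\sum_{i\in L}\min\{f_i,\,x_iz(K)\}=g(z(K))\qquad\text{for all }K\subseteq H. \tag{2}$$

First let $K_\theta=H-T(\theta)$, where $1/\tau\le\theta\le1$, and assume $z(K_\theta)>0$. Every $k\in T(\theta)$ has $z_k=c_k$. Hence $r=b-c(T(\theta))$ equals $\rho+z(K_\theta)$. Inequality (1) gives $f(K_\theta)\ge r-g(r)$, and so
$$e(K_\theta)\le g(r)-\rho\le g(z(K_\theta))+g(\rho)-\rho\le g(z(K_\theta)).$$

Now let $K$ be arbitrary. Suppliers with $z_k=0$ have $e_k=0$ and may be ignored. For the others,
$$e_k/z_k=1-\max\{f_k/c_k,\,1/\tau\}.$$
Thus the sets $K_\theta$ are exactly the upper level sets of the ratio $e_k/z_k$.

By the greedy rule for fractional knapsack, the point $(z(K),e(K))$ lies on or below the polygonal curve through $(0,0)$ and the points $(z(K_\theta),e(K_\theta))$. The vertices of this curve lie on or below the graph of $g$. Since $g$ is concave, so does the whole curve. This proves (2). □

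### 2.3 Rounding Schema

A light supplier will run at most one batch. We reserve half of its capacity, and half of each of its arcs, for the amounts $\rho_j$. The other halves are used to relieve heavy suppliers.

**Lemma 5.** In polynomial time one can find a set $S_1\subseteq L$ of expected cost at most $256(1+\beta)C_L$, together with shipments from $S_1$ that give each consumer $j$ at least $\rho_j$. These shipments use at most $\kappa_i/2$ at each supplier and at most $c_{ij}/2$ on each arc.

*Proof.* Only consumers with $\rho_j>0$ are considered. Put $m_{ij}=\min\{f_{ij},\rho_jx_i\}$ for $i\in L$. By Lemma 4, $\sum_im_{ij}\ge\rho_j/16$.

*Filtering* (compare [24]). Let $t_j$ be a median of the prices $p_i$ under the weights $m_{ij}$, and write $N_j=N_j(t_j)\cap L$. At least half of the weight lies on each side of the median, so
$$\sum_{i\in N_j}m_{ij}\ge\frac{\rho_j}{32},\qquad \frac{t_j\rho_j}{32}\le\sum_{i\in L}p_if_{ij}. \tag{3}$$
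Summing the second inequality over $j$, and using $p_i\kappa_i\le2w_i$, we get
$$\sum_jt_j\rho_j\le32\sum_{i\in L}p_i\kappa_ix_i\le64\,C_L .$$

*Filling.* Start with $F=\emptyset$ and remaining demands $r_j=\rho_j$. Suppose that some $i\in L-F$ has
$$\sum_{j:\,i\in N_j}\min\{c_{ij}/2,\,r_j\}>\kappa_i/4. \tag{4}$$
Add $i$ to $F$. Ship exactly $\kappa_i/4$ units from $i$ to these consumers, at most $\min\{c_{ij}/2,r_j\}$ to consumer $j$, and reduce the $r_j$ accordingly. Repeat while such a supplier exists.

Each receiving consumer has $t_j\ge p_i\ge w_i/\kappa_i$. So this step lowers $\sum_jt_jr_j$ by at least $w_i/4$. Therefore $w(F)\le256\,C_L$.

*Consumers served by $F$.* Suppose that $\sum_{i\in N_j\cap F}m_{ij}\ge\rho_j/64$. Cancel the filling shipments to $j$, and instead ship $64m_{ij}$ from each $i\in N_j\cap F$. Then $j$ receives at least $\rho_j$.

Since $x_i<1/256$, arc $(i,j)$ carries at most $64f_{ij}\le c_{ij}/4$. Over all such consumers, supplier $i$ ships at most $64\kappa_ix_i\le\kappa_i/4$ in this way. Together with its filling shipments, its load is at most $\kappa_i/2$.

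*The other consumers.* Let $B'$ consist of the other consumers that still have $r_j>0$. By (3), each of them has $\sum_{i\in N_j-F}m_{ij}\ge\rho_j/64$. Moreover,
$$x_i\min\{c_{ij},2r_j\}\ \ge\ \frac{r_j}{\rho_j}\,x_i\min\{c_{ij},\rho_j\}\ \ge\ \frac{r_j}{\rho_j}\,m_{ij}.$$
Put $A'=L-F$, $d_j=2r_j$ and $y_i=256x_i\le1$. Then
$$\sum_{i\in N_j-F}\min\{c_{ij},d_j\}\,y_i\ge4r_j=2d_j .$$
So $y$ is a witness for this threshold cover problem. Round it to a solution $S$ of expected cost at most $256\beta\,C_L$.

Ship $\min\{c_{ij}/2,r_j\}$ from each $i\in S\cap N_j$ to each $j\in B'$. These arcs have total capacity at least $2r_j$, so $j$ receives at least $r_j$. No supplier outside $F$ satisfies (4), so each $i\in S$ ships at most $\kappa_i/4$. Take $S_1=F\cup S$. □

We turn to the overload of the heavy suppliers. For $k\in H$ and $S\subseteq L$, define
$$D_k=\sum_je_{kj},\qquad \phi_k(S)=\sum_j\min\Big\{z_{kj},\ \tfrac12\sum_{i\in S}q_{ikj}\Big\}.$$
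Thus $D_k$ is the amount by which the provisional load of $k$ exceeds its LP load. The value $\phi_k(S)$ is the amount that $S$ can take over from $k$.

The function $\phi_k$ is nondecreasing and submodular. By Lemma 4 and $x_i<1/2$, we have $\phi_k(L)\ge D_k$.

Build a set $P_k$ greedily: start from $\emptyset$, and add a supplier of largest marginal $\phi_k$-value until $\phi_k(P_k)\ge D_k$. Each added supplier has positive marginal value, so it shares a consumer with $k$.

**Lemma 6.** Let $X$ contain each $i\in L$ independently with probability $16x_i$. Then for every $k\in H$,
$$|P_k|\cdot\Pr[\phi_k(X)<D_k]\le3 .$$

*Proof.* We omit the index $k$. Let $h=|P|$. We may assume $h\ge4$. Let $Q$ consist of the first $h-1$ greedy choices, so that $\phi(Q)<D$. Greedy gains are nonincreasing, and hence
$$\phi(Q\cup\{i\})-\phi(Q)\le\frac{D}{h-1}\qquad(i\in L). \tag{5}$$

Let $J=\{j:\sum_{i\in Q}q_{ij}\le z_j\}$ and $e'_j=\sum_{i\notin Q}x_iq_{ij}$. Write $\sigma_j$ for the term of $j$ in $\phi(Q)$.

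- If $j\notin J$, then $\sigma_j\ge z_j/2$, so $e_j\le z_j/16\le\sigma_j/8$.
- If $j\in J$, then $\sigma_j=\frac12\sum_{i\in Q}q_{ij}$, so $e_j-e'_j\le2\sigma_j/256\le\sigma_j/8$.

Adding these inequalities gives
$$\sum_{j\in J}e'_j\ge D-\phi(Q)/8\ge\tfrac78D. \tag{6}$$

Consider the nondecreasing submodular function
$$\psi(S)=\sum_{j\in J}\min\Big\{\frac{z_j}{2},\ \frac12\sum_{i\in S-Q}q_{ij}\Big\}\le\phi(S).$$
For $j\in J$ we have $\sigma_j\le z_j/2$ and $q_{ij}/2\le z_j/2$. So for $i\notin Q$, the value $\psi(\{i\})$ is at most the left side of (5). For $i\in Q$ it is 0. All marginal values of $\psi$ are therefore at most $D/(h-1)$.

*The mean.* For numbers $s_i\in[0,1]$ we have $\min\{1,\sum s_i\}\ge1-\prod(1-s_i)$. For $j\in J$ with $z_j>0$, apply this to $s_i=q_{ij}/z_j$, $i\in X-Q$. By independence, the term of $j$ in $\psi(X)$ has expectation at least
$$\frac{z_j}{2}\Big(1-\exp(-16e'_j/z_j)\Big)\ge4e'_j .$$
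The last step uses $16e'_j/z_j\le1$ and $1-\exp(-s)\ge s/2$ on $[0,1]$. By (6), $\mu=\mathbb E\,\psi(X)$ is at least $2D$.

*The variance.* By submodularity, $\sum_i(\psi(X)-\psi(X-\{i\}))\le\psi(X)$. The Efron–Stein inequality [7] then gives
$$\operatorname{Var}\psi(X)\le\mathbb E\sum_i\big(\psi(X)-\psi(X-\{i\})\big)^2\le\frac{D\mu}{h-1}.$$

By Chebyshev's inequality,
$$\Pr[\phi(X)<D]\le\Pr[\psi(X)<\mu/2]\le\frac{4D}{(h-1)\mu}\le\frac2{h-1}.$$
Finally, $2h/(h-1)\le3$. □

The complete algorithm is shown in Fig. 1.

```
Compute an admissible point (x, f) and the numbers ρ, z, q of Lemma 4.
Compute S1 as in Lemma 5.
Sample X as in Lemma 6, and set S2 ← X.
For each bounded heavy supplier k (including the dummy) do
    If φ_k(X) < D_k then S2 ← S2 ∪ P_k.
Buy one batch of each supplier in S1 ∪ S2.
For each heavy supplier k do
    Buy ⌈x_k⌉ batches if k is bounded, and ⌈16 x_k / 15⌉ otherwise.
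```

**Fig. 1.** The algorithm for HCSD, for one guess of $w_{\max}$

### 2.4 Analysis

**Theorem 7.** On $\beta$-roundable HCSD instances, the algorithm returns a feasible solution of expected cost at most $(256\beta+768W+275)\,\mathrm{OPT}$. It runs in polynomial time.

*Proof.* *Feasibility.* The limits $u_i$ are respected, because $x_k\le u_k$ and $u_k$ is an integer for bounded $k$. It remains to exhibit shipments.

Start with the shipments of Lemma 5, and ship $z_{kj}$ from each heavy $k$ to each $j$. By Lemma 4, every consumer now receives at least $b_j$. Next, for each pair $(k,j)$, let the suppliers in $S_2$ take over
$$\min\Big\{z_{kj},\ \tfrac12\sum_{i\in S_2}q_{ikj}\Big\}$$
units from $k$, with supplier $i$ taking at most $q_{ikj}/2$.

This adds at most $f_{ij}/(2x_i)\le c_{ij}/2$ to the arc $(i,j)$. It adds at most $\sum_jf_{ij}/(2x_i)\le\kappa_i/2$ to the load of $i$. Together with Lemma 5, all light suppliers and their arcs are within capacity.

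The arcs of heavy suppliers carry at most $z_{kj}\le c_{kj}$. A bounded heavy supplier $k$ has $\phi_k(S_2)\ge D_k$, so its load is
$$\sum_jz_{kj}-\phi_k(S_2)\le\sum_jf_{kj}\le\kappa_kx_k .$$
An unbounded heavy supplier has load at most $\frac{16}{15}\kappa_kx_k$. Both loads fit the batches bought.

Finally, reduce shipments until each consumer receives exactly $b_j$. Then free arcs also respect their original capacities. The dummy ships at most $b(B)-b_{\rm total}$, so the real suppliers deliver at least $b_{\rm total}$.

*Cost.* Since $x_k\ge1/256$ on $H$, the heavy suppliers cost at most $258\,C_H$. The set $S_1$ has expected cost at most $256(1+\beta)C_L$. The sample $X$ has expected cost $16\,C_L$.

By Lemma 6, the repair for a real bounded supplier $k$ has expected cost at most $3Ww_k\le768Ww_kx_k$. The repair for the dummy has expected cost at most $3w_{\max}$. The total expected cost is at most
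$$(258+768W)\,C_H+(272+256\beta)\,C_L+3w_{\max}, \tag{7}$$
where the last term is present only if there is a dummy. The theorem follows from $C_H+C_L\le\mathrm{OPT}$ and $w_{\max}\le\mathrm{OPT}$. □

**Running Time.** For each of at most $|A|$ guesses, the algorithm performs the ellipsoid search of Lemma 3 and one maximum flow computation per consumer. The filling loop and each greedy construction take at most $|A|$ steps. The procedure of Definition 1 is called once. For the correct guess, its witness has cost at most $256\,\mathrm{OPT}$.

## 3 Application to Geometric and Sparse Covering

By Theorem 7, it only remains to bound $\beta$. When arcs are not free, we use the following observation, which is essentially that of Bansal and Batra [2].

**Lemma 8.** Let $y$ be a witness, and put $R_j(s)=\{i\in A'\cap N_j(t_j):c_{ij}\ge s\}$. If $S\subseteq A'$ satisfies $|S\cap R_j(s)|\ge\lfloor y(R_j(s))\rfloor$ for all $j\in B'$ and $s>0$, then $S$ is a solution.

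*Proof.* For each $j\in B'$,
$$\sum_{i\in S\cap N_j(t_j)}\min\{c_{ij},d_j\}=\int_0^{d_j}|S\cap R_j(s)|\,ds\ge\int_0^{d_j}\big(y(R_j(s))-1\big)\,ds\ge d_j .\qquad\square$$

### 3.1 Geometric Covering

We use two known results.

- *Chan, Grant, Könemann and Sharpe* [10]. Suppose that in a set cover instance, for all $m,h\ge1$, any $m$ of the sets induce at most $\lambda mh^2$ distinct membership patterns among the elements lying in at most $h$ of them, where $\lambda\ge2$. Then a randomized polynomial-time algorithm finds a cover of weight $O(\log\lambda)$ times the LP optimum.
- *Bansal and Pruhs* [3]. For weighted multicover of points by disks or pseudodisks, with each set chosen at most once, a randomized polynomial-time algorithm finds a solution of weight $O(1)$ times the LP optimum.

Disks, pseudodisks and halfspaces in $\mathbb R^3$ satisfy the first hypothesis with $\lambda=O(1)$ [13, 10].

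**Corollary 9.** Let the suppliers be disks or pseudodisks in the plane, or halfspaces in $\mathbb R^3$. Let the consumers be $n$ points, with an arc for each containment.

1. With free arcs, HCSD is approximable within $O(1+W+\log\ell)$. For unit costs, the ratio is $O(1)$ if the capacities are equal, and $O(\log\log n)$ if the demands are 1.
2. For disks or pseudodisks with unit costs and equal capacities, the ratio is $O(1)$ whenever the arcs at each consumer have a common capacity. This includes multicover with hard capacities.

*Proof.* 1. Take $m$ suppliers. In a threshold cover problem, the pattern of a point is its geometric pattern among those of the $m$ suppliers whose price is at most its threshold. There are at most $\ell$ such nonempty subfamilies. So the hypothesis of [10] holds with $\lambda=O(\ell)$, and $\beta=O(1+\log\ell)$.

Unit costs and equal capacities give $\ell=1$. With unit demands, first replace each $\kappa_i$ by $\min\{\kappa_i,n\}$. Unit costs then give $\ell\le2+\log_2n$.

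2. There is only one price. Each nonempty $R_j(s)$ therefore consists of all suppliers in $A'$ that contain the point $j$. Apply [3] with demands $\lfloor y(R_j(s))\rfloor$, and then Lemma 8. □

The *dual VC-dimension* of an instance is the VC-dimension of the family of consumer neighborhoods, viewed as subsets of $A$.

**Corollary 10.** For unit costs, free arcs and dual VC-dimension at most $d$, where $d\ge1$, HCSD is approximable within $O(d\log(2\,\mathrm{OPT}))$. Capacities and demands may be arbitrary.

*Proof.* Suppose that the sets $N_j(t)$ shatter $Q\subseteq A$, and let $i$ have the highest price in $Q$. Any of these sets that contains $i$ has a threshold admitting all of $Q$. So the original neighborhoods shatter $Q-\{i\}$. The sets $N_j(t)$ thus have VC-dimension at most $d+1$.

A witness gives each required set mass at least 2. Hence an $\varepsilon$-net for the measure $y$, with $\varepsilon=2/y(A')$, is a solution. A random sample of size $O(d\,y(A')\log y(A'))$ is such a net with constant probability [19, 15], and we repeat until it is. Since $y(A')\le256\,\mathrm{OPT}$, the single call to the rounding procedure achieves $\beta=O(d\log(2\,\mathrm{OPT}))$. □

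### 3.2 Sparse Networks

**Corollary 11.** For arbitrary numerical data, HCSD is approximable within $O(a+W)$ if the network has arboricity $a$. It is approximable within $O(\log(2\Delta)+W)$ if each supplier has at most $\Delta$ arcs.

*Proof.* For the first claim we adapt the orientation argument of Bansal and Umboh [4]. Orient the network so that every out-degree is at most $a$. Given a witness $y$, buy $S_0=\{i:y_i\ge1/(2a)\}$, at cost at most $2a\sum_iw_iy_i$.

For a consumer $j$, let $I_j$ consist of the suppliers in $A'-S_0$ whose edge points to $j$. Its other neighbors in $A'-S_0$ number at most $a$, so they have total mass at most $1/2$.

Suppose that $R=R_j(s)$ still needs $m=\lfloor y(R)\rfloor-|R\cap S_0|\ge1$ suppliers. Then $y(R\cap I_j)\ge m-1/2\ge m/2$. So $2y$, which is at most 1 on $I_j$, meets these residual requirements fractionally.

For fixed $j$ the sets $R_j(s)$ are nested, so their constraint matrix is totally unimodular. The requirements can therefore be met by a subset of $I_j$ of cost at most $2\sum_{i\in I_j}w_iy_i$. Each supplier lies in at most $a$ of the sets $I_j$. By Lemma 8, $\beta\le4a$.

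For the second claim we use a theorem of Kolliopoulos and Young [22]. Take a covering program in which no coefficient exceeds its right-hand side and each column has at most $\Delta$ nonzero entries. They round any fractional solution $\bar y$ to an integer solution that is at most $\lceil2\bar y\rceil$, losing a factor $O(\log(2\Delta))$. Apply this with coefficients $\min\{c_{ij},d_j\}$ for $i\in N_j(t_j)$, and with $\bar y=y/2$. □

The arboricity is at most $\nu$. For CSD, where $W=0$, Corollary 11 thus replaces $\nu$ in the bound of [16] by the arboricity, at the cost of a constant factor. For unit costs it extends the bounds of [21, 29] to arbitrary arc capacities, again up to a constant factor. It also gives ratio $O(a)$ for unit-cost domination with hard capacities and splittable demands on graphs of arboricity $a$. A constant ratio for soft capacities on planar graphs is in [20].

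### 3.3 The Thresholds Are Necessary

Fix a bipartite network. Form a set cover instance from it as follows: delete some suppliers and consumers, order the remaining suppliers, and restrict each consumer to its neighbors in some prefix of the order. Let $\gamma$ be the largest integrality gap of a feasible unit-cost instance of this kind.

**Theorem 12.** Consider HCSD on this network with free arcs, unit costs, $u_i=1$ and $b_{\rm total}=b(B)$. Let capacities and demands range over all nonnegative integers for which the instance is feasible, where a zero deletes the node. Then the worst integrality gap of (LP) is $\Theta(\gamma)$.

*Proof.* With free arcs, inequality (1) arises only for $r=b_j$, and then it follows from (LP). So an optimal point of (LP) is admissible. Every threshold cover problem is an instance of the kind above, with the suppliers ordered by price. Thus every witness has a rounding with $\beta\le\gamma$. There is no dummy, and (7) bounds the gap by $O(\gamma)$.

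Conversely, take an instance attaining $\gamma$. Number its suppliers $1,\dots,m$, and let consumer $j$ accept its neighbors $i\le\pi_j$. Put
$$M=m|B|+1,\qquad \kappa_i=|B|\,M^{m-i},\qquad b_j=M^{m-\pi_j}.$$
The suppliers $i>\pi_j$ together have capacity less than $b_j$. So every HCSD solution is a cover of the set cover instance.

Now let $y\le1$ be a fractional cover. Split each $b_j$ among the suppliers that $j$ accepts, in proportion to $y$. Then $f_{ij}\le b_jy_i$. Also $b_j\le\kappa_i/|B|$ whenever $j$ accepts $i$, so the load of $i$ is at most $\kappa_iy_i$. Hence $y$ extends to a feasible point of (LP). Applied to $y=1$, this also shows that the HCSD instance is feasible. Its gap is at least $\gamma$. □

## References

1. Bandyapadhyay, S., Bhowmick, S., Inamdar, T., Varadarajan, K.: Capacitated covering problems in geometric spaces. In: Proc. SoCG (2018). arXiv:1707.05170
2. Bansal, N., Batra, J.: Non-uniform geometric set cover and scheduling on multiple machines. In: Proc. SODA (2021). arXiv:1907.05473
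3. Bansal, N., Pruhs, K.: Weighted geometric set multi-cover via quasi-uniform sampling. In: Proc. ESA (2012)
4. Bansal, N., Umboh, S.W.: Tight approximation bounds for dominating set on graphs of bounded arboricity. Inform. Process. Lett. **122** (2017)
5. Becker, A.: Capacitated dominating set on planar graphs. arXiv:1604.04664
6. Berman, P., Karpinski, M., Lingas, A.: Exact and approximation algorithms for geometric and capacitated set cover problems. Algorithmica **64** (2012)
7. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
8. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proc. SODA (2000)
9. Chakrabarty, D., Grant, E., Könemann, J.: On column-restricted and priority covering integer programs. In: Proc. IPCO (2010).10. Chan, T.M., Grant, E., Könemann, J., Sharpe, M.: Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In: Proc. SODA (2012)
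11. Cheung, W.C., Goemans, M.X., Wong, S.C.: Improved algorithms for vertex cover with hard capacities on multigraphs and hypergraphs. In: Proc. SODA (2014)
12. Chuzhoy, J., Naor, J.: Covering problems with hard capacities. SIAM J. Comput. **36** (2006)
13. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. **4** (1989)
14. Dabas, R., Khuller, S., Rivkin, E.: Capacitated partition vertex cover and partition edge cover. arXiv:2512.17844
15. Even, G., Rawitz, D., Shahar, S.: Hitting sets when the VC-dimension is small. Inform. Process. Lett. **95** (2005)
16. Fujito, T., Yabuta, T.: Submodular integer cover and its application to production planning. In: Proc. WAOA (2004)
17. Gandhi, R., Halperin, E., Khuller, S., Kortsarz, G., Srinivasan, A.: An improved approximation algorithm for vertex cover with hard capacities. J. Comput. System Sci. **72** (2006)
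18. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)
19. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik–Chervonenkis dimension. J. ACM **36** (1989)
20. Kao, M.-J., Lee, D.T.: Capacitated domination: constant factor approximation for planar graphs. arXiv:1108.4606
21. Kao, M.-J.: Iterative partial rounding for vertex cover with hard capacities. In: Proc. SODA (2017)
22. Kolliopoulos, S.G., Young, N.E.: Approximation algorithms for covering/packing integer programs. J. Comput. System Sci. **71** (2005)
23. Lampis, M., Vasilakis, M.: Parameterized capacitated vertex cover revisited. arXiv:2604.18746
24. Lin, J.-H., Vitter, J.S.: ε-approximations with minimum packing constraint violation. In: Proc. STOC (1992)
25. Padberg, M.W., Van Roy, T.J., Wolsey, L.A.: Valid linear inequalities for fixed charge problems. Oper. Res. **33** (1985)
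26. Saha, B., Khuller, S.: Set cover revisited: hypergraph cover with hard capacities. In: Proc. ICALP (2012)
27. Varadarajan, K.: Weighted geometric set cover via quasi-uniform sampling. In: Proc. STOC (2010)
28. Wolsey, L.A.: An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica **2** (1982)
29. Wong, S.C.: Tight algorithms for vertex cover with hard capacities on multigraphs and hypergraphs. In: Proc. SODA (2017)
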